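# THE CRITICAL INERTIA OF A MODIFIED SUBGRADIENT EXTRAGRADIENT ALGORITHM DEPENDS ON THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hieu and Quy added inertia to a single-call subgradient extragradient method for Lipschitz continuous, $\gamma$-strongly pseudomonotone variational inequalities. They allowed any vanishing, non-summable stepsizes $\lambda_k$, monotone or not. We ask up to which constant inertia $\theta$ the intended speed-up is guaranteed, in the sense that the error is always at most $\exp\big(-(\frac{\gamma}{1-\theta}-o(1))\sum_{k\le n}\lambda_k\big)$. In an infinite-dimensional Hilbert space the critical value is $1/3$. In $\mathbb R^d$ it is strictly larger, and its excess over $1/3$ lies between constant multiples of $(d^2\log(d+2))^{-2/3}$ and $d^{-2/3}$. The lower bound combines a Lyapunov function with two estimates from convex geometry. The upper bound comes from a polyhedral problem on which, for suitably oscillating stepsizes, the error decays only like the stepsize.

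**Mathematics Subject Classification.** 65K15, 47J20, 47J25, 52A40.

**Keywords.** Variational inequality, strongly pseudomonotone operator, inertial effect, non-monotone stepsizes, self-contracted curve.

## 1. Introduction

Projection methods are among the simplest tools for solving a variational inequality problem (VIP). Popov's method [19] needs one value of the operator per iteration, and the subgradient extragradient method [7] needs one projection onto the feasible set. The two savings were combined in [16]. For an $L$-Lipschitz, $\gamma$-strongly pseudomonotone operator, methods of this cost converge linearly when their parameters are tuned to $L$ and $\gamma$, see [15].

Tuning can be avoided by taking stepsizes $\lambda_n\to0$ with $S_n=\lambda_0+\dots+\lambda_n\to\infty$, as in [12, 13, 21]. The estimate of [13] then bounds the error of the projected gradient method by $\exp(-(\gamma-o(1))S_n)$. Hieu and Quy [11] added an inertial term to the single-call method of [12] in order to make it faster. They proved strong convergence, without a rate, for inertia below $1/5$. They also removed the requirement that the stepsizes decrease.

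This paper studies how these two features interact. A constant inertia $\theta$ magnifies the total effect of each step by $1+\theta+\theta^2+\cdots$, so one expects the exponent $\gamma$ to improve to $\gamma/(1-\theta)$. *Up to which inertia is this improvement guaranteed for all the stepsizes admitted in* [11]*?* The answer turns out to depend on the dimension. The critical value is $1/3$ in infinite dimension, while its value $\theta_d$ in $\mathbb R^d$ satisfies

$$\frac13+\frac{c_1}{(d^2\log(d+2))^{2/3}}\ \le\ \theta_d\ \le\ \frac13+\frac{c_2}{d^{2/3}} \tag{1.1}$$

with absolute constants $c_1,c_2>0$. In the example behind the upper bound the iterates still converge, but only as fast as $\lambda_n$ tends to zero.

The number $1/3$ is the bound of Alvarez and Attouch [4] for the inertial proximal method. Larger inertia is usually obtained by changing the scheme, for instance by alternating the inertial steps [20], or by a monotonicity condition on the parameters [3]. To our knowledge, finite dimensionality alone has not been shown to raise this bound. Our argument also does so for the inertial proximal method in convex minimization with arbitrary non-summable stepsizes (Remark 3.9).

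Several ingredients are borrowed. The energy identity is a form of the one underlying [4]. Our length estimate adapts the mean width argument of Manselli and Pucci [17], which was developed for self-contracted curves in [8, 9] and applied to non-inertial algorithms in [6, 8]. Inertial trajectories are not self-contracted, and the approximate version of this property that we need is proved by induction together with the energy estimate. Lemma 2.3 is an analogue of the elliptical potential lemma of bandit theory [1]. In Section 4 we fit a convex function to an ordered list of gradient directions, in the spirit of Afriat [2]. Cycles of the heavy-ball method with constant stepsize are studied in [10, 18], and resonance of momentum methods in [5].

Section 2 collects notation and three elementary lemmas. Section 3 proves the rate, and with it the lower bound in (1.1). Section 4 constructs the example.

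## 2. Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $A:C\to H$ be $L$-Lipschitz and $\gamma$-strongly pseudomonotone, that is,

$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge\gamma\|x-y\|^2\qquad (x,y\in C).$$

There is a unique $p\in C$ with $\langle Ap,x-p\rangle\ge0$ for all $x\in C$, see [14]. It satisfies

$$\langle Ax,x-p\rangle\ge\gamma\|x-p\|^2\qquad(x\in C). \tag{2.1}$$

The projection $P_C$ is nonexpansive, and $y=P_C(w)$ if and only if $y\in C$ and $\langle w-y,y-z\rangle\ge0$ for all $z\in C$. For a convex function $f$, the minimizer of $cf+\frac12\|\cdot-w\|^2$ is denoted by $\operatorname{prox}_{cf}(w)$. The constants in $\lesssim$ and $O(\cdot)$ are absolute unless stated otherwise.

Let $0\le\theta<1/2$ and $\beta=\theta/(1-\theta)<1$. Note that $\theta=1/3$ corresponds to $\beta=1/2$. With any sequence $\{y_n\}\subset H$ we associate

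$$v_n=y_n-y_{n-1},\qquad a_n=v_n-v_{n-1},\qquad u_n=y_n+\beta v_n,$$

$$\ell_n(z)=\langle u_{n-1}-u_n,\,y_n-z\rangle,\qquad E_n(z)=\tfrac12\|u_n-z\|^2+\tfrac{\beta(1-\beta)}2\|v_n\|^2 .$$

**Lemma 2.1.** *For every $z\in H$,*

(i) $u_n-u_{n-1}=v_n+\beta a_n=(v_n-\theta v_{n-1})/(1-\theta)$ *and* $y_n=\theta y_{n-1}+(1-\theta)u_n$;

(ii) $E_n(z)\ge\frac{1-\beta}2\|y_n-z\|^2$;

(iii) $E_n(z)-E_{n-1}(z)=-\ell_n(z)+(\beta-\frac12)\|v_n\|^2-\frac\beta2\|a_n\|^2$.

*Proof.* Part (i) is immediate. We may take $z=0$. Then

$$2E_n=\|y_n\|^2+2\beta\langle v_n,y_n\rangle+\beta\|v_n\|^2=(1-\beta)\|y_n\|^2+\beta\|y_n+v_n\|^2,$$

which gives (ii). For (iii), combine the first expression with $\|y_n\|^2-\|y_{n-1}\|^2=2\langle v_n,y_n\rangle-\|v_n\|^2$ and

$$\ell_n(0)=\beta\langle v_{n-1},y_{n-1}\rangle+\beta\langle v_{n-1},v_n\rangle-(1+\beta)\langle v_n,y_n\rangle .\qquad\square$$

**Lemma 2.2** (cf. [9, 17])**.** *Let $\alpha=(2d+2)^{-1/2}$. If finitely many unit vectors $q_i\in\mathbb R^d$ have pairwise inner products at least $-\alpha^2$, then some unit vector $\xi_0$ satisfies $\langle\xi_0,q_i\rangle\ge\alpha$ for all $i$.*

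*Proof.* Let $q$ be the point of least norm in their convex hull. By Carathéodory's theorem it is a convex combination of at most $d+1$ of them, so $\|q\|^2\ge\frac1{d+1}-\alpha^2=\alpha^2$. Since $\langle q,q_i\rangle\ge\|q\|^2$, we can take $\xi_0=q/\|q\|$. □

**Lemma 2.3.** *Let $K\ge1$ and $\rho>0$. Suppose that finitely many vectors $\Delta_i,\Gamma_i\in\mathbb R^d$ satisfy*

$$0<\|\Delta_i\|\le\rho,\qquad\|\Gamma_i-\Delta_i\|\le\tfrac12\|\Delta_i\|,\qquad\sum_{j<i}|\langle\Gamma_j,\Delta_i\rangle|\le K\rho^2 .$$

*Then $\sum_i\|\Delta_i\|^2\le8Kd\rho^2\log\big(1+\frac2\rho\sum_i\|\Delta_i\|\big)$.*

*Proof.* Let $Z_0$ be the ball of radius $\rho$ about $0$, and let $Z_i=Z_{i-1}+[-\Gamma_i,\Gamma_i]$. On $Z_{i-1}$ we have $|\langle\cdot,\Delta_i\rangle|\le2K\rho^2$, while $\langle\Gamma_i,\Delta_i\rangle\ge\frac12\|\Delta_i\|^2$. So every chord of $Z_{i-1}$ parallel to $\Gamma_i$ has length at most $8K\rho^2\|\Gamma_i\|/\|\Delta_i\|^2$. Passing to $Z_i$ lengthens each such chord by $2\|\Gamma_i\|$. By Fubini's theorem,

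$$\log\frac{\operatorname{vol}Z_i}{\operatorname{vol}Z_{i-1}}\ge\log\Big(1+\frac{\|\Delta_i\|^2}{4K\rho^2}\Big)\ge\frac{\|\Delta_i\|^2}{8K\rho^2}.$$

Sum over $i$, and note that every $Z_i$ lies in the ball of radius $\rho+2\sum_j\|\Delta_j\|$. □

## 3. Rate of the inertial modified algorithm

The stepsizes $\lambda_n>0$ are subject only to the conditions

$$\text{(C1)}\quad\lambda_n\to0,\qquad\qquad\text{(C2)}\quad S_n=\sum_{k=0}^n\lambda_k\to\infty .$$

**Algorithm 3.1** ([11], with constant inertia $\theta\in[0,1)$)**.** Take $x_{-1},x_0\in H$ and $y_0\in C$. Write $w_n=x_n+\theta(x_n-x_{n-1})$ and put $x_1=P_C(w_0-\lambda_0Ay_0)$. For $n\ge1$ compute

$$y_n=P_C(w_n-\lambda_nAy_{n-1}),\qquad x_{n+1}=P_{T^n}(w_n-\lambda_nAy_n),$$

where $T^n=\{x\in H:\langle w_n-\lambda_nAy_{n-1}-y_n,\,x-y_n\rangle\le0\}$.

The stopping test of [11] is $y_{n+1}=w_{n+1}=y_n$, which implies $y_n=y_{n+1}=p$. We let the algorithm run indefinitely. Everything below also holds with $C$ in place of $T^n$, which is Algorithm 3.10 of [11].

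We call $\theta$ *effective in $H$* if

$$\limsup_{n\to\infty}\frac{\log\|x_n-p\|}{S_n}\le-\frac{\gamma}{1-\theta} \tag{3.1}$$

for all $C$ and $A$ as in Section 2, all starting points, and all stepsizes satisfying (C1) and (C2). The *critical inertia* of $H$ is the supremum of those $\bar\theta<1$ for which every $\theta\in[0,\bar\theta]$ is effective. For $H=\mathbb R^d$ it is denoted by $\theta_d$.

**Remark 3.2.** The exponent in (3.1) cannot be improved. Take $H=C=\mathbb R$, $Ax=\gamma x$ and $x_{-1}=x_0=y_0=1$. The numbers $z_n=x_n+\frac\theta{1-\theta}(x_n-x_{n-1})$ satisfy $z_{n+1}=z_n-\frac{\gamma}{1-\theta}\lambda_ny_n$. As long as $\delta_n=(|x_n-x_{n-1}|+|x_n-y_{n-1}|)/z_n$ is at most $1$, we have $\delta_{n+1}\le\theta\delta_n+O_{\gamma,\theta}(\lambda_n)$. If $\sup\lambda_n$ is small, then $\delta_n\to0$, so $x_n\sim y_n\sim z_n$ and equality holds in (3.1).

From now on, the notation of Section 2 refers to the sequence $\{y_n\}$ of Algorithm 3.1, with $\theta<1/2$. We also set $f_n=\langle Ap,y_n-p\rangle\ge0$.

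**Lemma 3.3.** *For $j\ge3$ there is $r_j\in H$ with $\|r_j\|\le2L\sum_{i=j-2}^j\lambda_i\|v_i\|$ such that*

$$(1-\theta)\,\ell_j(z)\ge\langle\lambda_jAy_j-r_j,\ y_j-z\rangle\qquad(z\in C). \tag{3.2}$$

*Consequently, with $b_j=2\|r_j\|+2L\lambda_j\|y_j-p\|$,*

$$\ell_j(y_k)\ge\frac{\lambda_j}{1-\theta}(f_j-f_k)-b_j\|y_j-y_k\|\qquad(k\ge0). \tag{3.3}$$

*Proof.* By the definition of $T^j$, the point $y_j$ is also the projection of $w_j-\lambda_jAy_{j-1}$ onto $T^j$. Hence $e_j=x_{j+1}-y_j$ satisfies $\|e_j\|\le L\lambda_j\|v_j\|$ for $j\ge1$. Put

$$r_j=(1+\theta)e_{j-1}-\theta e_{j-2}+\lambda_j(Ay_j-Ay_{j-1}).$$

Then $y_j=P_C(y_{j-1}+\theta v_{j-1}-\lambda_jAy_j+r_j)$, and Lemma 2.1(i) gives (3.2). Writing $Ay_j=Ap+(Ay_j-Ap)$ gives (3.3). □

For a finite set $I$ of indices, let

$$Q(I)=\sum_{j\in I}\|v_j\|^2,\qquad D(I)=\sum_{j\in I}\|a_j\|^2,\qquad B(I)=\sum_{j\in I}b_j .$$

An *interval* is a set of integers $(n,m]$ with $2\le n\le m$. Its *size* is $\rho((n,m])=\operatorname{diam}\{y_{n-1},\dots,y_m\}$.

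When $\theta>1/3$, the velocity term in Lemma 2.1(iii) has the wrong sign. The next three lemmas show that in finite dimension it is offset by the acceleration term. They use nothing about the algorithm except (3.3).

Let $\eta>0$ be a sufficiently small absolute constant. The implicit constants in Lemmas 3.4–3.6 do not depend on $\eta$. Put

$$N=\big\lceil\eta^{-1}(d^2\log(d+2))^{1/3}\big\rceil,\qquad\varepsilon=\frac{\eta}{N^2},\qquad M=\frac d\eta ,$$

so that $N\ge d^{2/3}/\eta$ and $\varepsilon\le\eta^3$. In these lemmas we assume

$$H=\mathbb R^d,\qquad\tfrac13\le\theta\le\tfrac13+\tfrac\varepsilon3 . \tag{3.4}$$

Then $\frac12\le\beta\le\frac12+\varepsilon\le\frac23$. With $G(I)=\varepsilon Q(I)-\frac18D(I)$, Lemma 2.1(iii) gives

$$E_m(z)+\sum_{j\in I}\ell_j(z)\le E_n(z)+G(I)\qquad\text{for }I=(n,m]. \tag{3.5}$$

We shall prove by induction that every interval satisfies

$$G(I)\le\eta\,\rho(I)^2+M^2B(I)^2. \tag{P}$$

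Fix $I=(n_0,m_0]$. Call $k\in[n_0,m_0]$ a *record* if $f_k\le f_j$ for all $j\in[n_0,k]$. Let $\mathcal R$ be the set of $j\in I$ such that $j-1$ and $j$ are both records. Let $\mathcal X$ be the set of $j\in I$ such that $j-1$ is a record and $j$ is not.

**Lemma 3.4.** *Suppose that* (P) *holds for all proper subintervals of $I$.*

(i) *If $J=(n,m]$ is a proper subinterval of $I$ and $f_k\le f_j$ for all $j\in J$, then*
$$\rho(J)\lesssim\|y_n-y_k\|+\|v_n\|+MB(J).$$

(ii) $G(I\setminus\mathcal R)\le(1+O(\eta))M^2B(I)^2-\frac1{16}D(\mathcal X)$.

*Proof.* (i) Let $R=\max_{n-1\le j\le m}\|y_j-y_k\|$, so that $\rho(J)\le2R$. For $j\in J$, Lemma 2.1(ii), (3.3), (3.5) and (P) give

$$\tfrac16\|y_j-y_k\|^2\le E_n(y_k)+4\eta R^2+M^2B(J)^2+B(J)R .$$

For $j=n-1$ and $j=n$ we have $\|y_j-y_k\|\le\|y_n-y_k\|+\|v_n\|$. Take the maximum over $j$ and absorb the terms containing $R$.

(ii) Let $j\in\mathcal X$. Then $f_{j-1}<f_j$, so (3.3) gives $\langle v_j+\beta a_j,v_j\rangle\le b_j\|v_j\|$. Hence

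$$\|v_j\|\le\|a_j\|+b_j\qquad(j\in\mathcal X). \tag{3.6}$$

Let $[j,s]$ be the maximal run of non-records starting at $j$, and let $J=(j,s]$. By (3.6) and part (i) with $k=j-1$,

$$\rho(J)\lesssim\|a_j\|+MB([j,s]).$$

Both $\|v_j\|$ and $\|v_s\|$ are at most $\rho(J)$. If $s<m_0$, then $G(\{s+1\})\le2\varepsilon\|v_s\|^2$, because $\varepsilon\le1/16$. Applying (P) to $J$, we obtain

$$\begin{aligned}G([j,s+1]\cap I)&\le4\eta\rho(J)^2+M^2B(J)^2-\tfrac18\|a_j\|^2\\&\le(1+O(\eta))M^2B([j,s])^2-\tfrac1{16}\|a_j\|^2 .\end{aligned}$$

The sets $[j,s+1]\cap I$, for $j\in\mathcal X$, partition $I\setminus\mathcal R$. Summing over them proves (ii). □

A *block* is an interval $J=(n,m]\subset\mathcal R$ with $m-n=N$. Its displacement is $\Delta_J=y_m-y_n$. We call the block *straight* if

$$N^3D(J)+N^2B(J)^2<10^{-4}\|\Delta_J\|^2 .$$

The dimension enters through the following lemma.

**Lemma 3.5.** *Suppose that* (P) *holds for all proper subintervals of $I$, and that $M^2B(I)^2\le6\eta\rho^2$, where $\rho=\rho(I)$. Then any family of disjoint straight blocks satisfies*

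$$\sum_J\|\Delta_J\|^2\lesssim d^2\log(d+2)\,\rho^2 .$$

*Proof.* Let $J=(n,m]$ be a straight block and write $\Delta=\Delta_J$. For each record $k\ge m$ put $q_k=y_k-u_n$.

*Step 1: later records stay away from $u_n$.* Any two of $v_n,\dots,v_m$ differ by at most $\sqrt{ND(J)}$. Therefore

$$\max\big\{\|v_j-\Delta/N\|,\ \|a_m\|,\ b_m\big\}\le\frac{\|\Delta\|}{100N}\qquad(n\le j\le m). \tag{3.7}$$

For a record $k\ge m$, inequality (3.3) with $j=m$ now gives $\langle\Delta,y_k-y_m\rangle\ge-0.03\|\Delta\|\|y_k-y_m\|$. So $\|y_k-y_n\|\ge0.99\|\Delta\|$, and

$$\|q_k\|\ge\tfrac12\|\Delta\|,\qquad\|v_n\|\le\frac{2\|\Delta\|}N\le\frac{4\|q_k\|}N . \tag{3.8}$$

*Step 2: an angle condition.* Put $M'=M/\sqrt\eta$, and call a record $k\ge m$ *tame* if $M'B((n,k])\le2\|q_k\|$. Let $k<k'$ be tame. By Lemma 3.4(i) and (3.8), we have $\rho((n,k])\lesssim\|q_k\|$. Thus for $n<j\le k$,

$$G((n,j])\lesssim\eta\|q_k\|^2,\qquad B((n,j])\lesssim\frac\eta d\|q_k\|,\qquad\|y_j-y_{k'}\|\le\|q_{k'}\|+O(\|q_k\|).$$

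Apply (3.5) on $(n,j]$ with $z=y_{k'}$, and use (3.3) and (3.8). This gives

$$\|u_j-y_{k'}\|^2\le\|q_{k'}\|^2+O(\eta)\|q_k\|^2+O(\eta/d)\|q_k\|\|q_{k'}\|. \tag{3.9}$$

By (3.8), the same bound holds for $\|y_n-y_{k'}\|^2$, with $8/N$ in place of $O(\eta/d)$.

By Lemma 2.1(i), $y_k$ is a convex combination of $y_n,u_{n+1},\dots,u_k$, in which $y_n$ has weight $\theta^{k-n}\le2^{-N}\le1/N$. Since $N^{-2}\le\eta/d$, the bound (3.9) also holds for $\|y_k-y_{k'}\|^2=\|q_k-q_{k'}\|^2$. Expanding the square, we get for small $\eta$

$$\langle q_k,q_{k'}\rangle\ge-\frac{\|q_k\|\|q_{k'}\|}{2d+2}.$$

Lemma 2.2 provides a unit vector $\xi_0$ with $\langle\xi_0,q_k\rangle\ge\alpha\|q_k\|$ for all tame $k$.

*Step 3: the total length.* Let $\|\xi+\xi_0/2\|\le\alpha/4$, so that $\|\xi\|\le1$. If $k$ is tame, then $\langle\xi,q_k\rangle\le-\frac\alpha4\|q_k\|$. If it is not, then $\langle\xi,q_k\rangle-M'B((n,k])\le-\|q_k\|$. Since $N\ge32/\alpha$, (3.8) shows that every record $k\ge m$ satisfies

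$$\langle\xi,y_k-y_n\rangle-M'B((n,k])\le-\frac\alpha{16}\|\Delta\|. \tag{3.10}$$

For a record $j$ and $\|\xi\|\le1$, define

$$\Phi_j(\xi)=\max\{\langle\xi,y_k\rangle-M'B((n_0,k]):\ k\ge j\text{ is a record}\}.$$

This is nonincreasing in $j$, and its total decrease is at most $\rho+M'B(I)\le4\rho$. By (3.10), $\Phi_n-\Phi_m\ge\frac\alpha{16}\|\Delta\|$ on a fraction $(\alpha/4)^d$ of the unit ball. Integrating over the ball and summing over the blocks, we get

$$\sum_J\|\Delta_J\|\le16\,(4/\alpha)^{d+1}\rho . \tag{3.11}$$

*Step 4: the sum of squares.* Let $z\in\{y_n,y_m\}$. For $j\in(n_0,n]$ we have $\ell_j(z)\ge-b_j\rho$ by (3.3). By (3.5) and (P), the sum of these numbers is at most $O(\rho^2)$. Hence $\sum_{j\in(n_0,n]}|\ell_j(z)|\lesssim\rho^2$. Since $\ell_j(y_m)-\ell_j(y_n)=\langle u_j-u_{j-1},\Delta\rangle$, it follows that

$$\sum_{j\in(n_0,n]}|\langle u_j-u_{j-1},\Delta\rangle|\lesssim\rho^2 .$$

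By (3.7), the vector $\Gamma_J=u_m-u_n$ satisfies $\|\Gamma_J-\Delta_J\|\le\frac12\|\Delta_J\|$. So Lemma 2.3 applies, with an absolute $K$, to the blocks in their natural order. By (3.11), the logarithm appearing there is $O(d\log(d+2))$. □

**Lemma 3.6.** *Under* (3.4), *inequality* (P) *holds for every interval.*

*Proof.* It is trivial for empty intervals. Assume it for all proper subintervals of $I=(n_0,m_0]$, and write $\rho=\rho(I)$ and $B=B(I)$.

Suppose first that $M^2B^2>6\eta\rho^2$. Choose $j\in I$ such that $B((n_0,j-1])\le B/2$ and $B((j,m_0])\le B/2$. Then

$$G(I)\le2\eta\rho^2+\tfrac12M^2B^2+\varepsilon\rho^2\le M^2B^2 .$$

Now suppose that $M^2B^2\le6\eta\rho^2$. Cut each maximal interval of $\mathcal R$, from left to right, into blocks and a remainder with fewer than $N$ indices. Every nonempty interval $J=(n,m]$ satisfies

$$Q(J)\le\frac{\|y_m-y_n\|^2}{m-n}+(m-n)^2D(J),$$

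as one sees by subtracting the mean velocity. There are four kinds of pieces.

- A straight block has $Q(J)\le\|\Delta_J\|^2/N+N^2D(J)$.
- Any other block has $Q(J)\lesssim N^2D(J)+NB(J)^2$.
- A remainder ending at $m_0$ has $Q(J)\le\rho^2+N^2D(J)$.
- If a remainder ends at $m<m_0$, then $m+1\in\mathcal X$. By (3.6), each $j\in J$ satisfies $\|v_j\|\le b_{m+1}+2\sum_{i=j+1}^{m+1}\|a_i\|$. So $Q(J)\lesssim N^2D(J\cup\{m+1\})+Nb_{m+1}^2$.

We have $\varepsilon N^2=\eta$ and $\varepsilon d^2\log(d+2)/N\le\eta^4$. Summing over the pieces and using Lemma 3.5, we obtain

$$\varepsilon Q(\mathcal R)\lesssim\eta^2\rho^2+\eta D(\mathcal R\cup\mathcal X).$$

Together with Lemma 3.4(ii), this gives

$$G(I)\le M^2B^2+O(\eta^2)\rho^2-\big(\tfrac1{16}-O(\eta)\big)D(\mathcal R\cup\mathcal X),$$

which implies (P) for small $\eta$. □

The constant $\eta$ is now fixed.

**Lemma 3.7.** *Suppose that $0\le\theta<1/3$, or that* (3.4) *holds. There are $\sigma,K>0$, depending only on $\theta$ in the first case and only on $d$ in the second, such that every nonempty interval $I=(n,m]$ satisfies*

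$$(\beta-\tfrac12)Q(I)-\tfrac\beta2D(I)\le-\sigma Q(I)+K\Big(B(I)^2+f_n\max_{j\in I}\lambda_j\Big).$$

*Proof.* In the first case take $\sigma=\frac12-\beta$. In the second, let $j\in\mathcal R$. Inequality (3.3) with $k=j-1$ gives

$$\|v_j\|^2\le2\lambda_j(f_{j-1}-f_j)+(\|a_j\|+b_j)\|v_j\|,$$

and so $\|v_j\|^2\le4\lambda_j(f_{j-1}-f_j)+2\|a_j\|^2+2b_j^2$. The nonnegative numbers $f_{j-1}-f_j$, $j\in\mathcal R$, sum to at most $f_n$. Hence $G(\mathcal R)\le f_n\max_I\lambda_j+B(I)^2$. Lemma 3.4(ii) bounds $G(I\setminus\mathcal R)$. Finally, the left side of the claim is at most $\varepsilon Q(I)-\frac14D(I)=2G(I)-\varepsilon Q(I)$. □

**Theorem 3.8.** *Every $\theta\in[0,1/3)$ is effective in every Hilbert space. There is an absolute constant $c_1>0$ such that every*

$$0\le\theta\le\frac13+\frac{c_1}{(d^2\log(d+2))^{2/3}}$$

*is effective in $\mathbb R^d$.*

*Proof.* For small $c_1$, Lemma 3.7 applies in all these cases. Assume $p=0$, and write $E_j=E_j(0)$ and $\gamma'=\gamma/(1-\theta)$. By (2.1),

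$$\pi_j:=\frac{\lambda_j}{1-\theta}\langle Ay_j,y_j\rangle\ge\gamma'\lambda_j\|y_j\|^2,\qquad\lambda_jf_j\le(1+L/\gamma)\pi_j . \tag{3.12}$$

Fix a small $h>0$. In this proof, implicit constants may depend on $\gamma,L,\sigma,K$ and $\theta$, but not on $h$ or on the indices.

Let $n\ge2$ be so large that $\lambda_j\le h^5$ for $j\ge n-1$. Let $m$ be the first index with $S_m-S_n\ge2h$. Put

$$U_n=E_n+h^2(\|v_n\|^2+\|v_{n-1}\|^2)+h^3f_n,\qquad R^2=U_n+\max_{n\le j\le m}E_j .$$

Then $\|y_j\|,\|v_j\|\lesssim R$ for $n<j\le m$, and $\|v_n\|,\|v_{n-1}\|\le R/h$. Let $I=(n,k]$ with $n<k\le m$. We get $B(I)\lesssim hR$ and $f_n\max_I\lambda_j\le h^2R^2$. Since $\sum_I\lambda_j^2\le3h^6$, we also have

$$R\sum_{j\in I}\big(\|r_j\|+\lambda_j\|v_j\|\big)\lesssim h^3R\sqrt{Q(I)}+h^4R^2\lesssim hQ(I)+h^2R^2. \tag{3.13}$$

Sum Lemma 2.1(iii) over $I$, and use (3.2), Lemma 3.7 and (3.13). For small $h$,

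$$E_k+\sum_{j\in I}\pi_j+\frac\sigma2Q(I)\le E_n+O(h^2R^2). \tag{3.14}$$

In particular, $R^2\le3U_n$.

Now let $k$ minimize $f_j$ among the $j\le m$ with $S_j-S_n\ge h$. The stepsizes at these indices sum to at least $h$, so (3.12) and (3.14) give $hf_k\lesssim U_n$. Since $k\ge n+2$, it follows that

$$U_k\le E_k+O(h^2U_n). \tag{3.15}$$

For $j\in I=(n,k]$, Lemma 2.1(iii), (3.2) and (3.13) give $E_k\le E_j+O(Q(I)+h^2U_n)$. Also $2E_j\le\|y_j\|^2+O(R\|v_j\|)$. Multiply by $\lambda_j$ and sum over $I$. With $s=S_k-S_n\in[h,3h]$, we get

$$2\gamma'sE_k\le\sum_{j\in I}\pi_j+O(hQ(I)+h^2U_n).$$

Inserting this in (3.14) yields $(1+2\gamma's)E_k\le(1+O(h^2))U_n$. By (3.15),

$$U_k\le\exp\big(-2(\gamma'-O(h))(S_k-S_n)\big)U_n .$$

Moreover, $\|x_{j+1}\|\le\|y_j\|+L\lambda_j\|v_j\|\lesssim\sqrt{U_n}$ for $j\in I$. Repeating the argument from $k$, and so on, we obtain $\limsup\log\|x_j\|/S_j\le-\gamma'+O(h)$. Let $h\to0$. □

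**Remark 3.9.** Let $f$ be a proper, closed, convex function on $\mathbb R^d$ that attains its minimum, and let $\theta$ satisfy (3.4). Then the inertial proximal iterates $y_n=\operatorname{prox}_{\lambda_nf}(y_{n-1}+\theta v_{n-1})$ converge to a minimizer for *all* positive stepsizes with $\sum\lambda_n=\infty$.

Indeed, $(1-\theta)\ell_j(z)\ge\lambda_j(f(y_j)-f(z))$, so (3.3) holds with $f_j=f(y_j)$ and $b_j=0$. For a minimizer $z$ and $I=(2,m]$, Lemmas 2.1 and 3.6 give

$$E_m(z)+\sum_{j\in I}\ell_j(z)+\varepsilon Q(I)\le E_2(z)+2\eta\rho(I)^2 .$$

As in Lemma 3.4(i), the iterates are bounded. So $\sum\|v_j\|^2$ and $\sum\lambda_j(f(y_j)-\min f)$ are finite. Hence $\|y_n-z\|$ converges for every minimizer $z$, and some cluster point is a minimizer. The claim follows.

## 4. An example of slow convergence

Throughout this section $1/3<\theta<1/2$, and $N$ now denotes $\lceil K_0(\theta-\frac13)^{-1/2}\rceil$, where $K_0$ is a large absolute constant.

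We first show that a slow quarter turn around the solution increases the distance to it. We then make many such turns in fresh coordinate planes and close them into a cycle. We identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 4.1.** *There are $g_n\in\mathbb C$, with $g_n=0$ for $n\ge2N$, such that the sequence*

$$\zeta_{-1}=\zeta_0=1,\qquad\zeta_n=\zeta_{n-1}+\theta(\zeta_{n-1}-\zeta_{n-2})-g_n$$

*has the following properties.*

(i) $\zeta_n\to i\mu$, *where* $\mu\ge1+N^{-3}$.

(ii) *For $1\le n<2N$, the point $\zeta_n$ lies in the first quadrant and $\langle g_n,\zeta_n\rangle>0$. Moreover, $\langle g_n,z\rangle<0$ for all $z\in\{\zeta_{n+1},\dots,\zeta_{2N-1},\,i,\,-1\}$.*

*Proof.* Let $\kappa\in[N^{-2},2N^{-2}]$, $\omega_0=0$ and $r_{-1}=r_0=1$. For $1\le n<2N$ put $\zeta_n=r_ne^{i\phi_n}$, where

$$\omega_n=\kappa\,(1+\min\{n,2N-n\}),\qquad\phi_n=\omega_1+\dots+\omega_n,$$

$$r_n=(1+\theta)r_{n-1}\cos\omega_n-\theta r_{n-2}\cos(\omega_n+\omega_{n-1})-N^{-5}.$$

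This determines the $g_n$. Since $\omega_n=O(1/N)$, we have $r_n-r_{n-1}=\theta(r_{n-1}-r_{n-2})+O(N^{-2})$ as long as the radii lie in $[0,2]$. By induction, $r_n-r_{n-1}=O(N^{-2})$ and $r_n=1+O(1/N)$. Therefore

$$\zeta_n-\zeta_{n-1}=e^{i\phi_n}\big(i\omega_n+O(N^{-2})\big),\qquad g_n=e^{i\phi_n}(N^{-5}-it_n). \tag{4.1}$$

Here, because $\omega_{n-1}\le\frac32\omega_n$,

$$t_n=(1+\theta)r_{n-1}\sin\omega_n-\theta r_{n-2}\sin(\omega_n+\omega_{n-1})=\omega_n-\theta\omega_{n-1}+O(\omega_n/N)\ge\omega_n/5 .$$

The limit of the sequence is $\zeta_{2N-1}+\beta(\zeta_{2N-1}-\zeta_{2N-2})$. Its argument exceeds $\phi_{2N-1}=\kappa(N^2+2N-1)$ by $2\beta\kappa(1+O(1/N))\in[\kappa/2,3\kappa]$. By continuity, we can choose $\kappa$ so that this argument is $\pi/2$.

Every $z$ listed in (ii) then has argument $\phi_n+\psi$ with $\psi\in[\kappa/2,\pi-\kappa]$. Hence

$$\langle g_n,z\rangle=|z|\,(N^{-5}\cos\psi-t_n\sin\psi)<0,\qquad\langle g_n,\zeta_n\rangle=r_nN^{-5}>0 .$$

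Finally, apply Lemma 2.1(iii) to $\{\zeta_n\}$ with $z=0$, and sum over $n\ge1$. By (4.1), $\sum\|v_n\|^2\gtrsim N^{-1}$, $\sum\|a_n\|^2\lesssim N^{-3}$ and $\sum\ell_n(0)\lesssim N^{-4}$. So for an absolute $c>0$,

$$\tfrac12(\mu^2-1)\ge c\,(\theta-\tfrac13)N^{-1}-O(N^{-3})\ge\big(cK_0^2-O(1)\big)N^{-3}.$$

This gives (i) for large $K_0$. □

**Lemma 4.2.** *Let $m=N^3$. There are a polyhedral, convex, positively homogeneous function $f:\mathbb R^{m+1}\to[0,\infty)$ vanishing only at $0$, and a periodic sequence $\nu_n\ge0$, such that*

$$\xi_{n+1}=\operatorname{prox}_{\nu_nf}\big(\xi_n+\theta(\xi_n-\xi_{n-1})\big) \tag{4.2}$$

*has a nonzero periodic solution $\{\bar\xi_n\}$ that is stable in the following sense. For every $\delta>0$ there is $\delta'>0$ such that any sequence that starts at $\bar\xi_{-1},\bar\xi_0$ and satisfies* (4.2) *up to errors of norm at most $\delta'$ stays within $\delta$ of $\{\bar\xi_n\}$.*

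*Proof.* Let $e_0,\dots,e_m$ be the standard basis, and put $e_{m+1}=-e_0$. For $0\le j\le m$, copy the pairs $(\zeta_n,g_n)$, $1\le n<2N$, into $\mathbb R^{m+1}$ by the map

$$s+it\mapsto\mu^j(se_j+te_{j+1}).$$

List these $m+1$ turns in order. At the end append the pair $\big(-\beta^{-1}e_0,\ -(\mu^{m+1}-\beta^{-1})e_0\big)$, noting that $\mu^{m+1}>2>\beta^{-1}$. Denote the resulting list by $(z_k,h_k)$, $1\le k\le k_*$. Then

$$\langle h_k,z_k\rangle>0,\qquad\langle h_k,z_{k'}\rangle\le0\quad(k<k'). \tag{4.3}$$

This follows from Lemma 4.1(ii). Indeed, in the plane of the $j$-th turn, the projection of any point listed after that turn is a nonnegative combination of the directions corresponding to $i$ and $-1$.

For small $t>0$ put

$$f(\xi)=\max\Big\{t^{k_*+1}\|\xi\|_\infty,\ \max_k\,t^k\langle h_k,\xi\rangle\Big\}.$$

By (4.3), $f=t^k\langle h_k,\cdot\rangle$ near $z_k$. So three kinds of proximal step are available.

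- A *free step* has $\nu=0$ and is the identity.
- The *$k$-th kick* has $\nu=t^{-k}$, and sends every $w$ near $z_k+h_k$ to $w-h_k$.
- A *reset* has $\nu$ large, and sends any prescribed bounded set to $0$.

One period consists of all the kicks in order, followed by a reset. We insert $l$ free steps before each turn and before the last kick.

Consider first the affine recursion in which each kick is the translation by $-h_k$ and the reset is the zero map. A period started from $(\xi_{-1},\xi_0)=(z,0)$ ends at $(F_l(z),0)$, where

$$F_l(z)=-(\theta+\theta^2+\dots+\theta^{P-1})z+\text{const}$$

and $P$ is the length of the period. So $F_l$ is a contraction with ratio at most $\beta<1$.

Take $z=-\beta^{-1}e_0$ and let $l\to\infty$. In the limit, the first free steps bring the point to rest at $e_0$. By Lemma 4.1, the $j$-th turn and the free steps after it carry the point from rest at $\mu^je_j$ to rest at $\mu^{j+1}e_{j+1}$. The last kick then brings it to $z$. Thus $F_l(z)\to z$, and the fixed point of $F_l$ tends to $z$.

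For large $l$, the $k$-th kick of the corresponding periodic orbit therefore lands arbitrarily close to $z_k$. Fix such an $l$, and then a large reset parameter. Near this orbit, (4.2) coincides with the affine recursion. The linear part of its period map has spectral radius less than $1$, which gives the stability. □

**Theorem 4.3.** *There is an absolute constant $c_3$ with the following property. Let $1/3<\theta<1/2$ and $\dim H\ge c_3(\theta-\frac13)^{-3/2}$. Then there are a finitely generated convex cone $C\subset H$, a unit vector $e$, a periodic sequence $\kappa_n>0$ and a number $\delta_0>0$ such that:*

(i) *the VIP for $Ax=x+e$, for which $\gamma=L=1$, has the solution $p=0$;*

(ii) *if $0<s_n\le\delta_0$ and $|s_{n+1}/s_n-1|\le\delta_0$ for all $n$, then Algorithm 3.1 with $\lambda_n=\kappa_ns_n$ and suitable starting points in $C$ satisfies*

$$0<\inf_n\frac{\|x_n\|+\|x_{n+1}\|}{\lambda_n}\le\sup_n\frac{\|x_n\|+\|x_{n+1}\|}{\lambda_n}<\infty,$$

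*and the stopping test fails for every $n\ge1$.*

*Proof.* For large $c_3$, the space $H$ contains a copy of $\mathbb R^{m+1}\times\mathbb R$, and we work in this subspace. Take $f$, $\nu_n$ and $\bar\xi_n$ from Lemma 4.2. For small $\nu,\tau>0$ put

$$C=\{(\xi,t):t\ge\tau f(\xi)\},\qquad e=(0,1),\qquad\kappa_n=(\nu_n+\nu)/\tau .$$

Part (i) holds because $f\ge0$.

If $c>\tau^2t$, the optimality condition for the projection shows that

$$P_C\big((w,\tau t)-\tfrac c\tau e\big)=(\xi,\tau f(\xi)),\qquad\xi=\operatorname{prox}_{c'f}(w),\qquad c'=c+\tau^2(f(\xi)-t). \tag{4.4}$$

Here $\|\xi\|\le\|w\|$ and $\|\xi-\operatorname{prox}_{cf}(w)\|\le|c-c'|\operatorname{Lip}(f)$.

Write $x_n=s_n(\xi_n,\tau t_n)$, with $s_{-1}=s_0$. Start from $y_0=0$ and $(\xi_j,t_j)=(\bar\xi_j,f(\bar\xi_j))$ for $j=-1,0$. Fix a small $\delta\in(0,1)$. We claim that for all $n\ge1$,

$$\|\xi_n-\bar\xi_n\|\le\delta,\qquad|t_n-f(\xi_n)|\le1,\qquad\|y_{n-1}-x_n\|\le\delta s_n . \tag{4.5}$$

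Suppose this holds up to the index $n$. By nonexpansiveness, $y_n$ and $x_{n+1}$ differ from $P_C(w_n-\lambda_ne)$ by $O(\lambda_ns_n)$. Here the constants may depend on the data of Lemma 4.2. For $n=0$, the point $x_1$ equals this projection exactly, but the last inequality in (4.5) has to be replaced by $y_0=0$, which serves equally well to bound $\|y_0\|$.

Since $P_C$ is positively homogeneous, (4.4) shows that $\xi_{n+1}$ satisfies (4.2) up to an error

$$O(\nu+\tau^2)+O_\tau(\delta_0),$$

provided that $\tau^2$ is small compared with $\nu$. Also $t_{n+1}-f(\xi_{n+1})=O_\tau(\delta_0)$, and $\|y_n-x_{n+1}\|=O_\tau(\delta_0)s_{n+1}$ for $n\ge1$. Choose $\nu$, then $\tau$, then $\delta_0$ small enough. Lemma 4.2 now proves (4.5) by induction, with the stated replacement for $y_0$.

Two consecutive points $\bar\xi_n$ are never both zero, since otherwise the periodic solution would vanish identically. For small $\delta$, (4.5) therefore gives the two-sided bound in (ii). It also excludes $y_n=y_{n+1}=0$ for $n\ge1$. □

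**Remark 4.4.** Take $s_n=1/\log(n+n_1)$ with $n_1$ large, so that (C1) and (C2) hold. The error in Theorem 4.3, measured over two consecutive iterates, then has exact order $1/\log n$. On the same problem and with the same stepsizes, any inertia below $1/3$ gives an error $O(e^{-cn/\log n})$ for some $c>0$, by Theorem 3.8. The ratio $\max\kappa_n/\min\kappa_n$ in our construction is finite but very large, so this is a worst-case statement.

**Theorem 4.5.** *The critical inertia of every infinite-dimensional Hilbert space is $1/3$. For every $d\ge1$, the critical inertia of $\mathbb R^d$ satisfies* (1.1).

*Proof.* The lower bounds are Theorem 3.8. In Theorem 4.3 take $s_n=(n+n_1)^{-1/2}$ with $n_1$ large. Then (C1) and (C2) hold, but the left side of (3.1) is $0$. So no $\theta\in(1/3,1/2)$ is effective in infinite dimension. In $\mathbb R^d$, the value $\frac13+(c_3/d)^{2/3}$ is not effective whenever it is below $1/2$. For the finitely many remaining $d$, the upper bound follows from $\theta_d\le1$ after enlarging $c_2$. □

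## 5. Conclusions

With arbitrary vanishing, non-summable stepsizes, a constant inertia $\theta$ multiplies the worst-case convergence exponent of the modified subgradient extragradient method by exactly $1/(1-\theta)$, as long as $\theta$ is below a critical value. That value is $1/3$ in infinite dimension and exceeds $1/3$ by a polynomially small amount in $\mathbb R^d$.

We have not optimized the constants, and the exponents $4/3$ and $2/3$ in (1.1) do not match. The gap comes from the factor $d^2\log(d+2)$ in Lemma 3.5, where the example of Section 4 only shows that a factor of order $d$ is needed. The exact order of $\theta_d-1/3$ remains open.
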